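# Signal Classification for a Growing Number of Sequences of Multiple Tests

Claude

*Autonomous unpublished manuscript*

**Summary.** When $m$ features are tested in $J$ studies, each has one of $2^J$ configurations of null and non-null effects. For $J=2$, Xiang, Zhao and Cai gave data-driven rules that sort features into prescribed sets of configurations with asymptotic error control and oracle power. This paper proves a finite-sample version for every $J$, arbitrary sets, arbitrary mixing proportions and unknown non-null densities. Its conditions are weaker even when $J=2$. The number of features required is governed by a product of minimax second moments, one for each sequence. A lower bound for all procedures matches this requirement when the individual sequences are weak. For sets defined by null and non-null patterns, a second procedure allows far more classes than features, and its sample size condition is necessary and sufficient for full classification. That condition involves Shannon capacity. For general sets and normal statistics, capacity is shown to be insufficient at every signal strength.

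*Keywords:* Integrative Analysis, Marginal False Discovery Rate, Minimax Lower Bound, Multiple Testing, Signal Classification

## 1. Introduction

### 1.1. Overview

Genomic consortia now test the same features in dozens of tissues or traits. The scientific question is usually where a feature is active, and answering it means classifying the feature by its configuration of null and non-null effects.

Xiang et al. (2019), abbreviated XZC, formulated this task as maximizing the expected number of correct classifications subject to total or set-specific marginal false discovery rate constraints. Their main results, Theorems 3 and 4 in the numbering of their preprint, show that plug-in rules are asymptotically valid and optimal. These results concern two sequences and a fixed model. They assume consistent marginal proportions (C1) and uniformly consistent marginal local false discovery rates (C2). The treatment of many classes was left for future work.

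This paper asks how many sequences can be analyzed before those guarantees become unattainable. The answer uses four quantities defined in Section 2: products $V\le\Lambda$ over the sequences, signal strengths $\rho_j$, and a total capacity $C$.

- For arbitrary sets, an explicit procedure is valid and optimal up to $(\Lambda/m)^{1/2}$ plus an error from estimating the marginals (Theorem 1). Condition (C2) is not needed.
- No procedure is optimal for all sets unless $m/V\to\infty$ (Theorem 2). Since $\Lambda/V\le\exp(\sum_j\rho_j^4)$, this is the exact condition when $\sum_j\rho_j^4$ is bounded.
- If every configuration is its own set, the exact condition is $(\log m-C)/\sqrt J\to\infty$ (Theorem 3). Merging configurations into just two sets can require exponentially more features.

### 1.2. Related work

The mixture model is that of Heller and Yekutieli (2014), and the oracle approach originates with Sun and Cai (2007). Mary-Huard et al. (2021) characterize optimal multi-class rules for known mixtures. Marandon et al. (2022) obtain plug-in rates for parametric mixtures with a fixed number of classes. Lei et al. (2026) obtain nonparametric rates for two studies with monotone densities and treat more studies pairwise. Liu and Lin (2026) control the false discovery rate for partial conjunction nulls with a fixed number of studies. To my knowledge, no earlier result gives oracle power for signal classification with growing $J$, or a lower bound on the number of features needed.

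Several tools are borrowed. Coordinatewise unbiased inversion goes back to Warner (1965). Together with polynomial approximation, it is central to population recovery (Polyanskiy et al., 2017; De et al., 2017), where individual mixing proportions are estimated under known noise. The target here is the whole vector of posterior probabilities, and the noise is unknown. Estimating a null proportion by the minimum of a density is discussed by Genovese and Wasserman (2004).

Section 3.4 combines minimum distance estimation (Yatracos, 1985), soft covering (Han and Verdú, 1993) and Chebyshev approximation of conjunctions (Nisan and Szegedy, 1994). The lower bounds use Le Cam's two-point method and Shannon's random coding argument. Romanov et al. (2022) found a related role for capacity in learning the centers of a balanced Gaussian mixture.

### 1.3. Organization of the paper

Section 2 sets up the problem, and Section 3 gives the procedures and theorems. Section 4 specializes them to normal statistics, and Section 5 lists what remains open. Proofs are in Section 6, with supporting lemmas in the Appendix.

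## 2. Problem formulation

### 2.1. Definitions

Let $(\theta_i,X_i)$, $i=1,\dots,m$, be independent and identically distributed, where $\theta_i$ has an arbitrary law $\pi$ on $\Theta=\{0,1\}^J$. Given $\theta_i$, the p-values $X_{1i},\dots,X_{Ji}$ are independent. The $j$th is uniform on $[0,1]$ if $\theta_{ji}=0$ and has density $f_j$ otherwise. Write
$$f_\theta(x)=\prod_j f_j(x_j)^{\theta_j},\qquad p_j=\mathbb P(\theta_{ji}=1),\qquad d_j=\tfrac12\|f_j-1\|_1,$$
and assume $p_j,d_j>0$.

With $\mathbb E_{j0}$ and $\mathbb E_{j1}$ denoting null and non-null expectations in sequence $j$, define
$$V_j=\inf\big\{\max(\mathbb E_{j0}\sigma^2,\mathbb E_{j1}\sigma^2):\ \mathbb E_{j0}\sigma=1,\ \mathbb E_{j1}\sigma=-1\big\},\tag{1}$$
$$\rho_j^2=\int\frac{(f_j-1)^2}{2(1+f_j)},\qquad V=\prod_jV_j,\qquad \Lambda=\prod_j(V_j+\rho_j^2).$$
Lemma 1 gives $V_j\ge\rho_j^{-2}$, so
$$\max(V,2^J)\le\Lambda\le V\prod_j(1+\rho_j^4).\tag{2}$$
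Let $C_j$ be the largest mutual information, in nats, between $\theta_{ji}$ and $X_{ji}$ over all Bernoulli laws for $\theta_{ji}$. Put $C=\sum_jC_j$.

### 2.2. Signal classification problems

Partition $\Theta$ into sets of interest $\mathcal S_1,\dots,\mathcal S_K$ and a possibly empty remainder $\mathcal S_0$. Let $\mathfrak S=\{\Theta,\mathcal S_1,\dots,\mathcal S_K\}$ and
$$u_S=\sum_{\theta\in S}\pi(\theta)f_\theta,\qquad T_k=1-u_{\mathcal S_k}/u_\Theta .$$
A possibly randomized procedure $\boldsymbol\delta$ gives each feature a label $\delta_i\in\{0,\dots,K\}$. A label $k\ge1$ is correct if $\theta_i\in\mathcal S_k$, and $\mathrm{ETP}(\boldsymbol\delta)$ is the expected number of correct labels.

Divide $\{1,\dots,K\}$ into groups $\mathcal K_1,\dots,\mathcal K_G$ with levels $\alpha_g\in(0,1)$. If $R_g$ features receive a label in $\mathcal K_g$ and $W_g$ of these are wrong, set $\mathrm{mFDR}_g=\mathbb EW_g/\mathbb ER_g$, with $0/0=0$.

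**Definition 1.** *The signal classification problem is to maximize $\mathrm{ETP}(\boldsymbol\delta)$ subject to $\mathrm{mFDR}_g(\boldsymbol\delta)\le\alpha_g$ for all $g$. Its optimal value when the model is known is $\mathrm{ETP}^\star$.*

The total and set-specific problems of XZC are the cases $G=1$ and $G=K$. Unless stated otherwise, either $G=1$ or all $\alpha_g\le1/2$. Remark 1 covers larger levels.

## 3. Proposed methods

### 3.1. Oracle procedures

A separable rule gives label $k$ with probability $z_k(X_i)$. Let
$$U(z)=\mathbb E\sum_{k=1}^Kz_k(1-T_k),\qquad N_g(z)=\mathbb E\sum_{k\in\mathcal K_g}z_k(T_k-\alpha_g).$$
Every procedure has an averaged rule $z_k(x)=m^{-1}\sum_i\mathbb P(\delta_i=k\mid X_i=x)$, for which $\mathrm{ETP}=mU(z)$ and $\mathbb E(W_g-\alpha_gR_g)=mN_g(z)$. Hence $\mathrm{ETP}^\star=mv$, where
$$v=\max\{U(z):N_g(z)\le0\text{ for all }g\}.$$
Define the slack $s=\max_z\min_g\{-N_g(z)\}$. Both maxima exist by weak\* compactness. The condition $s>0$ says that some rule satisfies every constraint strictly.

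Suppose that estimates $\hat T_{ik}\in[0,1]$ satisfy $\sum_k(1-\hat T_{ik})\le1$. Over $z_{ik}\ge0$ with $\sum_kz_{ik}\le1$, solve the linear program
$$\text{maximize }\sum_{i,k}z_{ik}(1-\hat T_{ik})\quad\text{subject to}\quad\sum_i\sum_{k\in\mathcal K_g}z_{ik}(\hat T_{ik}-\alpha_g)\le0\ \text{ for all }g.\tag{3}$$
Let $\hat{\boldsymbol\delta}$ draw its labels from a solution. For $G=1$ this is the step-up rule of XZC with one randomized decision.

**Proposition 1.** *Let $s>0$ and $\varepsilon=m^{-1}\sum_i\mathbb E\max_k|\hat T_{ik}-T_k(X_i)|$. Then*

*(i) $|\mathrm{ETP}(\hat{\boldsymbol\delta})/\mathrm{ETP}^\star-1|\le3(\varepsilon+m^{-1/2})/s$;*

*(ii) $\mathrm{mFDR}_g(\hat{\boldsymbol\delta})\le\alpha_g+2\varepsilon/s$ for every $g$.*

**Remark 1.** Part (i) holds at all levels. So do the bounds
$$\mathrm{mFDR}_g\le\alpha_g+\frac{m\varepsilon}{\mathbb ER_g},\qquad \frac{\mathbb ER_g}m\ge v-v_{-g}-\frac{4(\varepsilon+m^{-1/2})}s,$$
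where $v_{-g}$ is the oracle value when group $g$ is forbidden.

### 3.2. Data-driven procedures

Let $m\ge6$, $n=\lfloor m/3\rfloor$ and $B=\lceil m^{1/4}\rceil$. Cut $[0,1]$ into $B$ equal bins. A step function is one that is constant on bins, or on products of bins. Split the features into three nearly equal folds. The statistics for each fold are trained on $n$ features from each of the other two, as in Table 1.

**Table 1. Data-driven algorithm for arbitrary sets**

- **Step 1.** From the first training fold, form the histogram density $\hat h_j$ of sequence $j$ and any pilot estimate $\tilde p_j\in[0,1]$ of $p_j$. The choice $\tilde p_j=0$ is allowed. Put
$$\hat p_j=\max(\tilde p_j,\,1-\min\hat h_j),\qquad \hat f_j=1+(\hat h_j-1)/\hat p_j .$$
If some $\hat h_j$ is constant, set all $\hat T_k=1$ for this fold.
- **Step 2.** Let $\hat\sigma_j$ be a step function solving (1) for $\hat f_j$. Put $\psi_{j0}=(1+\hat\sigma_j)/2$ and $\psi_{j1}=(1-\hat\sigma_j)/2$. From the second training fold, compute
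$$\hat\pi(\theta)=\frac1n\sum_i\prod_j\psi_{j\theta_j}(X_{ji}).$$
- **Step 3.** Let $\hat u_S=\sum_{\theta\in S}\hat\pi(\theta)\hat f_\theta$. Set $1-\hat T_k(x)=\{\hat u_{\mathcal S_k}(x)/\hat u_\Theta(x)-\nu\}_+$, where $\nu\ge0$ is the smallest number for which these sum to at most one. If $\hat u_\Theta(x)\le0$, set all $\hat T_k(x)=1$.
- **Step 4.** Evaluate $\hat T_{ik}=\hat T_k(X_i)$ on each held-out fold and solve (3).

Steps 2 and 3 involve no likelihood maximization over the $2^J$ proportions. Let $\bar f_j$ be the bin average of $f_j$. The error from Step 1 is measured by
$$b=J^2\sum_j\frac1{d_j^2}\Big\{\|f_j-\bar f_j\|_1+\frac{\mathbb E|\hat p_j-p_j|+m^{-1/4}}{p_j}\Big\}.$$

**Theorem 1.** *There is an absolute constant $c$ such that, for all $m\ge6$, $J$, $\pi$, densities, sets and groups with $s>0$, the procedure in Table 1 satisfies*
$$\max_g\{\mathrm{mFDR}_g(\hat{\boldsymbol\delta})-\alpha_g\}_++\Big|\frac{\mathrm{ETP}(\hat{\boldsymbol\delta})}{\mathrm{ETP}^\star}-1\Big|\le\frac cs\Big(\sqrt{\frac\Lambda m}+b\Big).$$

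The constant does not depend on $K$ or $G$, and $b$ is not multiplied by the exponentially large $\Lambda$. Sparse models are covered, since $s$ and the $p_j$ may tend to zero.

**Corollary 1.** *Fix any $J$ and any model with $s>0$. For each $j$, suppose that $\tilde p_j$ is consistent, or that $\tilde p_j=0$ and $\operatorname{ess\,inf}f_j=0$. Then $\mathrm{mFDR}_g(\hat{\boldsymbol\delta})\le\alpha_g+o(1)$ and $\mathrm{ETP}(\hat{\boldsymbol\delta})/\mathrm{ETP}^\star\to1$. The same holds at arbitrary levels if $v_{-g}<v$ for all $g$.*

**Remark 2.** The first alternative is Condition (C1) of XZC. Their proofs also use continuously distributed statistics without ties, and an oracle that uses every group. These imply $s>0$, by retaining only the oracle's labels with $T_k<\alpha_g$. They also imply $v_{-g}<v$, because the oracle is then unique.

Corollary 1 therefore gives their validity and optimality conclusions without (C2), continuity, or exact attainability of the levels. If the oracle's multiplier $\lambda_g$ is positive, the inequality $U(z)-\sum_h\lambda_hN_h(z)\le v$ also gives $\mathrm{mFDR}_g\to\alpha_g$.

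### 3.3. Lower bounds

Now let $J$, the densities and the sets vary with $m$. Let $\mathcal P(s_0)$ contain all $\pi$ with $s\ge s_0$ and $\min_jp_j\ge m^{-1/5}$.

**Definition 2.** *A sequence of problems is learnable if some procedure not depending on $\pi$ satisfies $\mathrm{mFDR}_g\le\alpha_g+o(1)$ and $\mathrm{ETP}/\mathrm{ETP}^\star\to1$, uniformly over $g$ and $\mathcal P(s_0)$, for each $s_0>0$.*

By Lemma 2, taking $\tilde p_j=0$ gives $b\to0$ uniformly under the condition
$$J^2\sum_jd_j^{-2}\big(\|f_j-\bar f_j\|_1+\min\bar f_j+m^{-1/20}\big)\to0.\tag{D}$$
All lower bounds below hold without (D). They apply even to procedures that know the densities and ignore the error constraint.

The *parity problem* has $G=1$, level $\alpha$, and two sets, consisting of the configurations with an even and with an odd number of non-null effects.

**Theorem 2.** *Consider any procedure for the parity problem.*

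*(i) If $V\ge1152/\alpha^2$, there is a $\pi$ with $s\ge\alpha/2$ and $\min_jp_j\ge\alpha/24$ for which*
$$\frac{\mathrm{ETP}}{\mathrm{ETP}^\star}\le1-\frac18\exp\Big(-\frac{192\,m}{\alpha V}\Big).$$

*(ii) Suppose that all p-values come from one-sided tests of $N(0,1)$ against $N(\mu,1)$, with $\mu>0$ fixed. There is $\gamma(\mu)>0$ such that, if $m\to\infty$ and $\log m\le C+\gamma(\mu)J$, then some $\pi\in\mathcal P(\alpha/2)$ gives $\mathrm{ETP}^\star=\{1-o(1)\}m$ and $\mathrm{ETP}\le\{1/2+o(1)\}m$.*

Combining Theorem 1, Theorem 2(i) and (2) gives the following.

**Corollary 2.** *Assume (D). For all signal classification problems to be learnable, $m/\Lambda\to\infty$ is sufficient and $m/V\to\infty$ is necessary. If $\sum_j\rho_j^4=O(1)$, then $m/V\to\infty$ is necessary and sufficient.*

### 3.4. Adjusted procedure for pattern sets

A *pattern* is a set obtained by prescribing some coordinates of $\theta$ and leaving the rest free. Examples are "non-null in every study" and "non-null in tissue 1 and null in tissue 2". *Full classification* has $G=1$, a fixed level $\alpha$, $\mathcal S_0=\{0\}$, and a separate set for every other configuration.

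For patterns, take $\tilde p_j=0$ and replace Step 2 as follows. For a signed measure $\nu$ on $\Theta$, put
$$\|\nu\|=\int\max_{S\in\mathfrak S}\Big|\sum_{\theta\in S}\nu(\theta)\hat f_\theta(x)\Big|\,dx .$$
Let $S(x)$ be a maximizing set and $\iota(x)$ the corresponding sign, both chosen as step functions. Define
$$F_\nu(\theta)=\int\iota(x)\,I\{\theta\in S(x)\}\,\hat f_\theta(x)\,dx .$$
Then $\langle\nu,F_\nu\rangle=\|\nu\|$, and $|\langle\nu',F_\nu\rangle|\le\|\nu'\|$ for all $\nu'$.

Let $\Pi_M$ be the set of empirical measures of $M$ points of $\Theta$. For each $\nu\in\Pi_M-\Pi_M$ and $A\in\{1,\dots,n\}$, choose a step function $H$ with $|H|\le1$ that minimizes
$$\max_\theta\Big|A\int H\hat f_\theta-F_\nu(\theta)\Big|.$$
Collect these functions in $\mathcal H_M$, and put $\ell_M=\{(3JM+8\log n)/n\}^{1/2}$. With $\mathbb P_n$ denoting the average over the second training fold, let $\hat\pi$ be a probability vector minimizing
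$$\Gamma(\pi')=\max_{M\le n}\ \max_{H\in\mathcal H_M}\Big\{\Big|\sum_\theta\pi'(\theta)\int H\hat f_\theta-\mathbb P_nH\Big|-\ell_M\Big\}.$$

**Theorem 3.** *Suppose that $\kappa\le d_j\le1-\kappa$ for a fixed $\kappa>0$, and let $\Delta=\log m-C$.*

*(i) Suppose that (D) holds and $\Delta/\sqrt J\to\infty$. Then this procedure learns every problem whose sets of interest are patterns.*

*(ii) Suppose that $\liminf\Delta/\sqrt J<\infty$. Then there is $s_0>0$ such that every procedure for full classification satisfies*
$$\liminf_{m\to\infty}\ \inf_{\pi\in\mathcal P(s_0)}\mathrm{ETP}/\mathrm{ETP}^\star=0 .$$

## 4. Application to normal test statistics

Consider one-sided p-values with non-null z-scores distributed as $N(\mu_j,1)$. Each $f_j$ is decreasing, so
$$\|f_j-\bar f_j\|_1\le3\int_0^{1/B}f_j\le3e^{\mu_j^2/2}B^{-1/2},\qquad \min\bar f_j\le e^{-\mu_j\Phi^{-1}(1-1/B)} .$$
Also $d_j=2\Phi(\mu_j/2)-1$. Thus (D) holds whenever $J=O(\log m)$ and the $\mu_j$ are bounded above and at least $(\log m)^{-1/3}$.

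Take a common fixed $\mu$. Symmetry and Lemma 1 give $V_j=\rho^{-2}$. Pinsker's inequality for the posterior gives $\rho^2/2\le C_1$, and comparison with $N(\mu/2,1)$ gives $C_1\le\mu^2/8$.

Suppose that $J/\log m\to a$. All problems are learnable if $a<1/\log(\rho^{-2}+\rho^2)$, and the parity problem is not learnable if $a>1/\log\rho^{-2}$. Because $\rho^2\le\mu^2/4$, these limits differ by less than 5% for $\mu\le1$ and by less than 0.2% for $\mu\le1/2$.

For full classification the limit is exactly $1/C_1$, which is at least $8/\mu^2$. When $\mu=1$, oracle power is therefore attainable with $m^5$ classes.

## 5. Discussion

The guarantees of XZC extend to a number of sequences of order $\log m$, with a constant that depends on which configurations are merged. For arbitrary sets at a fixed signal strength, the exact constant is not determined here: Theorems 1 and 2(i) leave the gap in (2). The lower bounds concern total error control.

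The estimator in Section 3.4 establishes a statistical limit and is not computationally practical. An efficient version and an extension to dependent features remain open.

## 6. Proofs of the theoretical results

The letter $c$ denotes constants that may change between lines. They are absolute in the proof of Theorem 1 and may depend on $\kappa$ in the proof of Theorem 3.

### 6.1. Proof of Proposition 1 and Remark 1

(i) Let $z^\star$ attain $v$ and $z^\circ$ attain $s$. Then $v\ge U(z^\circ)\ge-\sum_gN_g(z^\circ)\ge s$. Let $\hat U$ and $\hat N_g$ be the sample versions of $U$ and $N_g$ based on $\hat T_{ik}$, and put
$$D=\max_{z\in\{z^\star,z^\circ\}}\max_g|\hat N_g(z)-N_g(z)|.$$
For any rule, the squares of the integrands of $N_1,\dots,N_G$ sum to at most one. Bounding a maximum by a Euclidean norm gives $\mathbb ED\le\varepsilon+2m^{-1/2}$. Similarly, $\mathbb E|\hat U(z^\star)-v|\le\varepsilon+m^{-1/2}$.

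If $D\le s$, the rule $(1-D/s)z^\star+(D/s)z^\circ$ is feasible for (3). In all cases, the value of (3) divided by $m$ is therefore at least $(1-D/s)v-|\hat U(z^\star)-v|$. Replacing $\hat T$ by $T$ costs at most $\varepsilon$ in expectation, so
$$\frac{\mathrm{ETP}(\hat{\boldsymbol\delta})}m\ge v-\frac{v(\varepsilon+2m^{-1/2})}s-2\varepsilon-m^{-1/2}\ge v\Big\{1-\frac{3(\varepsilon+m^{-1/2})}s\Big\}.$$

The averaged rule $\bar z$ of $\hat{\boldsymbol\delta}$ has $N_g(\bar z)\le\varepsilon$, which is the first bound in Remark 1. Hence $(s\bar z+\varepsilon z^\circ)/(s+\varepsilon)$ is feasible for the oracle problem, and $U(\bar z)\le(1+\varepsilon/s)v$. Deleting group $g$ from this mixture gives $U(\bar z)-\mathbb ER_g/m\le(1+\varepsilon/s)v_{-g}$, which yields the second bound in Remark 1.

(ii) Suppose that $\hat T_{ik}<\alpha_g$ for some $k\in\mathcal K_g$. Moving unassigned mass of feature $i$ to label $k$ raises the objective of (3) and preserves feasibility. So does moving mass from a label $k'$ in another group, because $\hat T_{ik'}\ge1-\hat T_{ik}>1/2$. Thus feature $i$ is assigned wholly to group $g$, and
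$$\mathbb ER_g\ge\sum_i\mathbb E\big(\alpha_g-\min_{k\in\mathcal K_g}\hat T_{ik}\big)_+\ge m(s-\varepsilon).$$
With $N_g(\bar z)\le\varepsilon$, this proves the claim when $\varepsilon\le s/2$. Otherwise the claim is trivial. ∎

### 6.2. Proof of Theorem 1 and Corollary 1

By Proposition 1, it suffices to show that $\varepsilon\le c\{(\Lambda/m)^{1/2}+b\}$. Condition on the first training fold and use the notation of Lemma 2. If $\omega>1/2$, the conditional error is at most $1\le2\omega$. Assume therefore that $\omega\le1/2$. Hats on $d_j,\rho_j,I_j,V_j$ refer to the density $\hat f_j$.

*Bias.* The function $\psi_{j1}$ has null mean zero. By (7), its non-null mean is $1+\xi_j$, where
$$\xi_j=\frac{\hat p_j}{p_j}-1-\frac1{2p_j}\int\hat\sigma_j(h_j-\hat h_j).$$
Since $\int\hat\sigma_j^2\le1+\hat d_j^{-2}\le5d_j^{-2}$, it follows that $|\xi_j|\le2\eta_j/d_j$.

Thus $\mathbb E\hat\pi$ is obtained from $\pi$ by a tensor product of $2\times2$ matrices, the $j$th within $2|\xi_j|$ of the identity in $\ell_1$ operator norm. Consequently
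$$\int\max_{S\in\mathfrak S}|\mathbb E\hat u_S-u_S|\le\prod_j(1+2|\xi_j|)-1+\sum_je_j\le c\,\omega .\tag{4}$$

*Variance.* The estimate $\hat u_S(x)$ averages $n$ independent copies of
$$Y_S(x)=\sum_{\theta'\in S}\hat f_{\theta'}(x)\prod_j\psi_{j\theta'_j}(X_j).$$
Fix the true configuration $\theta$ of the training observation. Put $M_j(a,a')=\mathbb E_{j\theta_j}(\psi_{ja}\psi_{ja'})$ and $v_j=\mathbb E_{j\theta_j}\hat\sigma_j^2$. A pair of configurations lies together in at most two members of $\mathfrak S$, so
$$\sum_{S\in\mathfrak S}\mathbb E\{Y_S(x)^2\mid\theta\}\le2\prod_j\sum_{a,a'\in\{0,1\}}|M_j(a,a')|\,\hat f_j(x_j)^{a+a'} .$$

Let $\hat r_j=(1+\hat f_j)/2$. The integral $\int\hat f_j^{a+a'}/\hat r_j$ equals $1+\hat\rho_j^2$ if $a=a'$ and $1-\hat\rho_j^2$ otherwise. Also
$$M_j(0,0)+M_j(1,1)=\frac{1+v_j}2,\qquad M_j(0,1)=\frac{1-v_j}4 .$$
After division by $\hat r_j$, the $j$th factor therefore integrates to
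$$\frac{(1+\hat\rho_j^2)(1+v_j)+(1-\hat\rho_j^2)|v_j-1|}2\le\max(v_j,1)+\hat\rho_j^2\le(1+2\eta_j)\hat V_j+\hat\rho_j^2 .$$
The last step uses $|\bar f_j-\hat f_j|\le\eta_j(1+\hat f_j)$. The Cauchy–Schwarz inequality with the density $\prod_j\hat r_j$ now gives
$$\mathbb E\int\max_{S\in\mathfrak S}|\hat u_S-\mathbb E\hat u_S|\le\Big[\frac2n\prod_j\{(1+2\eta_j)\hat V_j+\hat\rho_j^2\}\Big]^{1/2}.\tag{5}$$

*Comparison of the products.* For $p\in[\gamma,1-\gamma]$, the map $y\mapsto(y-1)^2/(1-p+py)$ is $2\gamma^{-2}$-Lipschitz on $[0,\infty)$. Hence $|\hat I_j(p)-I_j(p)|\le2e_j/\gamma^2$. Taking $\gamma=1/2$ gives $\hat\rho_j^2\le\rho_j^2+2e_j$.

Next take $\gamma=1/(4J)$. Since $\hat V_j(\cdot)$ is concave and nonnegative, its supremum on $[\gamma,1-\gamma]$ is at least $(1-2\gamma)\hat V_j$. Using (6) and $\hat I_j\ge4\hat d_j^2\ge d_j^2$,
$$\hat V_j\le\Big(1-\frac1{2J}\Big)^{-1}\Big(1+\frac{32J^2e_j}{d_j^2}\Big)V_j .$$
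Because $J^2\sum_je_j/d_j^2\le1$ and $\sum_j\eta_j\le1/2$, the product in (5) is at most $c\Lambda$. Combining (4), (5), Lemma 2(i) and $\mathbb E\omega\le cb$ proves the theorem.

For the corollary, $\bar f_j\to f_j$ in $L_1$, which also implies $\min\bar f_j\to\operatorname{ess\,inf}f_j$. Lemma 2(iii) then gives $b\to0$ under either alternative. Remark 1 handles arbitrary levels. ∎

### 6.3. Proof of Theorem 2

(i) Let $\beta=\alpha/24$. Choose $a_j\in(0,1)$ with $\prod_jV_j(a_j)\ge V/2$, and let $q_j$ correspond to $a_j$ as in Lemma 1(ii). Let $P_a$ and $P_q$ be the product Bernoulli laws, with p-value densities $u_a$ and $u_q$. Put
$$\chi(\theta)=(-1)^{\sum_j\theta_j},\qquad w(x)=\prod_j\{1-q_j-q_jf_j(x_j)\},\qquad\zeta=\int w .$$
Then $\int w^2/u_a\le2/V$, so $|\zeta|\le\|w\|_1\le\beta$. Define probability vectors
$$\pi_\pm=(1-3\beta)(1\pm\chi)P_q+\{2\beta\mp(1-3\beta)\zeta\}P_a+\beta\,I\{\theta=(1,\dots,1)\}.$$
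The first term is supported on one parity, and the other two have total mass at most $4\beta$. Assigning every feature to that parity shows that $s\ge\alpha/2$. It also shows that the Bayes classifier is feasible, so $\mathrm{ETP}^\star=m\int\max_ku_{\mathcal S_k}$. The last term ensures $p_j\ge\beta$.

The two marginal densities $u_\pm$ are at least $\beta u_a$, and they differ by $2(1-3\beta)(w-\zeta u_a)$. Their chi-square divergence is thus at most $8/(\beta V)$. The inequalities $\mathrm{KL}\le\chi^2$ and $\int\min(P,Q)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ (Tsybakov, 2009, Section 2.4) give
$$\int\min\big(u_+^{\otimes(m-1)},u_-^{\otimes(m-1)}\big)\ge\tfrac12e^{-8m/(\beta V)} .$$

The regret density of label $k$ at $x$ is $\max_{k'}u_{\mathcal S_{k'}}(x)-u_{\mathcal S_k}(x)\ge0$, where $\mathcal S_0$ is empty. Every label misses the dominant parity under at least one of $\pi_\pm$. The sum of its two regret densities is therefore at least
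$$(1-3\beta)(u_q-|w|)-o_+-o_-,$$
where $o_\pm$ are the densities contributed by the last two terms of $\pi_\pm$. This expression integrates to at least $1-12\beta\ge1/2$.

For each feature, multiply this bound by the overlap of the other $m-1$ observations. The two total regrets then sum to at least $(m/4)e^{-8m/(\beta V)}$. Since $\mathrm{ETP}^\star\le m$, part (i) follows.

(ii) Put
$$a=\min\{e^{-3\mu^2-4},\,C_1/(2\mu^2)\},\qquad\gamma(\mu)=a/2,\qquad t=\lfloor aJ\rfloor,\qquad N=\lceil e^{C-\mu^2t}\rceil .$$
The hypothesis forces $J\to\infty$. Draw independent uniform centers $c_1,\dots,c_N\in\Theta$ and bits $y_1,\dots,y_N$. These define $\pi$ as follows. Draw an index $L$ and a $t$-subset $Q$ of the coordinates uniformly. Let $\theta$ equal $c_L$ outside $Q$, and draw it uniformly on $Q$ subject to total parity $y_L$.

*The oracle succeeds.* Let $r=\prod_j(1+f_j)/2$. Given $c_L$ and $\theta$, the variable $\log\{f_{c_L}(X)/r(X)\}$ has variance $O(J)$. Its mean is at least $C-\mu^2t/2$, since each changed coordinate lowers the mean by $\mu^2/2$. It thus exceeds $\log N+\sqrt J$ with probability tending to one.

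Every other center has $\mathbb E\{f_{c_l}(X)/r(X)\}=1$. By Markov's inequality, the probability that any of them passes the same threshold is at most $e^{-\sqrt J}$. So $L$, and hence the parity, can be decoded.

It follows that, with probability tending to one over the centers and bits, the Bayes error is $o(1)$. Hoeffding's inequality and $N\ge e^{C/2}$ likewise give $\min_jp_j\ge1/8$. On this event, $\pi\in\mathcal P(\alpha/2)$ and $\mathrm{ETP}^\star=\{1-o(1)\}m$.

*Every procedure fails.* Reveal all centers and all indices, but not the bits. Fix a center $c_l$, and let $Z_j$ be the likelihood ratio for changing its $j$th coordinate. Under $f_{c_l}$, the $Z_j$ are independent with mean one and variance $e^{\mu^2}-1$. The densities under the two values of $y_l$, divided by $f_{c_l}$, are
$$\binom Jt^{-1}\sum_{|Q|=t}\Big\{\prod_{j\in Q}\frac{1+Z_j}2\pm\prod_{j\in Q}\frac{1-Z_j}2\Big\}.$$
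The second products are orthogonal for distinct $Q$. The total variation distance between the two densities is therefore at most
$$\binom Jt^{-1/2}e^{\mu^2t/2}\le(ae^{\mu^2})^{t/2}\le e^{-(\mu^2+2)t}.$$

Only observations with index $l$ carry information about $y_l$. The expected number sharing a given feature's index is at most $1+m/N\le2e^{(\mu^2+1)t}$ for large $J$. Each label is thus correct with average probability at most $1/2+e^{-t}$. Some realization in the event above has $\mathrm{ETP}\le\{1/2+o(1)\}m$. ∎

### 6.4. Proof of Theorem 3

(i) Lemma 3 gives $J=O(\log m)$. Condition on the first training fold, and again assume $\omega\le1/2$.

*A nearby prior fits the estimated densities.* Put $\varrho_j=\min(1,\hat p_j/p_j)$. Obtain $\pi'$ from $\pi$ by independently changing each non-null coordinate $j$ to null with probability $1-\varrho_j$. Then $\|\pi'-\pi\|_1\le2\omega$. Moreover,
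$$1-\varrho_j+\varrho_j\hat f_j=1+\frac{\hat h_j-1}{\max(p_j,\hat p_j)} .$$
Since $\hat p_j\le p_j+t_j$, this density is within $3t_j/p_j$ of $\bar f_j$ in $L_1$. Hence
$$\Big\|\sum_\theta\pi'(\theta)\hat f_\theta-\sum_\theta\pi(\theta)\bar f_\theta\Big\|_1\le\lambda:=3\sum_j\frac{t_j}{p_j},\qquad\mathbb E\lambda\le cJm^{-1/20}.$$

Step functions have the same mean under $f_\theta$ and $\bar f_\theta$. Since $|\mathcal H_M|\le n4^{JM}$, Hoeffding's inequality and a union bound give $\Gamma(\pi')\le\lambda$ with probability at least $1-1/n$. On that event $\Gamma(\hat\pi)\le\lambda$ too, and
$$\Big|\sum_\theta(\hat\pi-\pi')(\theta)\int H\hat f_\theta\Big|\le2(\lambda+\ell_M)\qquad\text{for all }M\le n,\ H\in\mathcal H_M .$$

*The test functions control the posterior.* Take $M=\lceil me^{-\Delta/4}\rceil$, which is eventually at most $n$, and $L=e^{C+\Delta/2}$. With $r$ from Lemma 3, Chebyshev's inequality gives
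$$\max_\theta\int(\hat f_\theta-Lr)_+\le2\omega+cJ/\Delta^2 .$$
By Lemma 4, both $\hat\pi$ and $\pi'$ lie within
$$\gamma=4\omega+cJ/\Delta^2+\sqrt2\,e^{-\Delta/8}$$
of $\Pi_M$. Let $\nu$ be the difference of their approximants.

Fix $\tau\in(0,1)$ and take $A$ from Lemma 5. Then $A=e^{O(\sqrt J)}=e^{o(\Delta)}$, which is eventually at most $n$. Using the member of $\mathcal H_M$ indexed by $(\nu,A)$,
$$\|\hat\pi-\pi'\|\le\langle\nu,F_\nu\rangle+2\gamma\le\langle\hat\pi-\pi',F_\nu\rangle+4\gamma\le2\tau+4\gamma+2A(\lambda+\ell_M).$$
Here $\ell_M\le c\sqrt Je^{-\Delta/8}$ and $\sqrt J\le\Delta\le\log m$, so $A(\mathbb E\lambda+\ell_M)\to0$. Also $\mathbb E\omega\to0$ by (D). Finally,
$$\int\max_{S\in\mathfrak S}|\hat u_S-u_S|\le\|\hat\pi-\pi'\|+4\omega .$$
Lemma 2(i) gives $\varepsilon\le16\tau+o(1)$ uniformly in $\pi$. Since $\tau$ is arbitrary, Proposition 1 completes the proof.

(ii) Pass to a subsequence on which $\Delta\le z\sqrt J$ for a fixed $z\ge0$. Since $C\le J\log2$, this forces $J\to\infty$. Draw $N=\lceil me^{\sqrt J}\rceil$ centers independently from $\bigotimes_j\mathrm{Bernoulli}(a_j)$, with $a_j$ as in Lemma 3. Let $\pi$ be their empirical measure, so each feature selects a uniform index $L$.

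A feature shares its index with another feature with probability at most $m/N$. Otherwise its center is independent of all other observations. Averaging over the centers, every procedure therefore has
$$\frac{\mathbb E\,\mathrm{ETP}}m\le\frac mN+\prod_j\int\max(1-a_j,\,a_jf_j)\le e^{-\sqrt J}+(1-a_0\kappa)^J\to0 .$$

For the oracle, put $Z=\log\{f_{c_L}(X)/r(X)\}$ and $Y=\sum_{l\ne L}f_{c_l}(X)/r(X)$. If $c_L\neq0$, then $\min_kT_k(X)\le Ye^{-Z}$. Lemma 3 and the Berry–Esseen theorem give a constant $q>0$ such that
$$\mathbb P(Z\ge\log N+\sqrt J)\ge\mathbb P\{Z\ge C+(z+3)\sqrt J\}\ge2q-o(1).$$
Also $\mathbb P(Y>Ne^{\sqrt J/2})\to0$, because $\mathbb EY\le N$, and $\mathbb P(c_L=0)\to0$.

For $G=1$, the slack is $s=\mathbb E(\alpha-\min_kT_k)_+\le\alpha$. Its average over the centers is thus at least $2\alpha q-o(1)$, so $\mathbb P(s\ge\alpha q)\ge q-o(1)$. Hoeffding's and Markov's inequalities give $\min_jp_j\ge a_0/2$ and $\mathrm{ETP}=o(m)$ with probability tending to one. Some realization has all three properties, and for it $\mathrm{ETP}^\star\ge ms\ge m\alpha q$. ∎

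## A. Five lemmas and their proofs

### A.1. The minimax second moment

For $0<p<1$, put $r_{j,p}=1-p+pf_j$ and
$$I_j(p)=\int\frac{(f_j-1)^2}{r_{j,p}},\qquad V_j(p)=(1-2p)^2+\frac4{I_j(p)} .\tag{6}$$

**Lemma 1.** *(i) The function $V_j(\cdot)$ is concave with supremum $V_j$. Moreover, $I_j(p)\ge4d_j^2$ and $\rho_j^{-2}\le V_j\le1+d_j^{-2}$.*

*(ii) For each $p$ there is $q\in(0,1)$ with $\int(1-q-qf_j)^2/r_{j,p}=1/V_j(p)$.*

*Proof.* Drop the index $j$. Any $\sigma$ admissible in (1) has mean $1-2p$ under $r_p$ and satisfies $\int\sigma(f-1)=-2$. By Cauchy–Schwarz, $\int\sigma^2r_p\ge V(p)$. Equality holds for the bounded admissible function
$$\sigma_p=1-2p-\frac{2(f-1)}{I(p)\,r_p}.$$
So $V(p)$ is an infimum of affine functions of $p$. The integral is convex in $\sigma\in L_2(1+f)$ and affine in $p\in[0,1]$, so the minimax theorem gives $V=\sup_pV(p)$. Concavity allows the endpoints to be omitted.

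The bound on $I$ is Cauchy–Schwarz, and $V(1/2)=\rho^{-2}$. For the upper bound, take $\sigma=1-2(I_E-|E|)/d$ with $E=\{f>1\}$.

For (ii), the identity $1-p(1-p)I(p)=\int f/r_p$ gives $1/I(p)\ge p(1-p)$. Now $\sigma_pr_p=A_0-A_1f$, where
$$A_0=\frac2{I(p)}+(1-2p)(1-p)\ge1-p,\qquad A_1=\frac2{I(p)}-(1-2p)p\ge p .$$
Since $A_0+A_1=V(p)$, take $q=A_1/V(p)$. ∎

### A.2. Errors in Steps 1 and 3

Put $h_j=1-p_j+p_j\bar f_j$, $t_j=\|\hat h_j-h_j\|_\infty$ and $e_j=\|\hat f_j-f_j\|_1$, with $\hat f_j=1$ if $\hat h_j$ is constant. Let
$$\eta_j=\frac{|\hat p_j-p_j|+t_j}{p_j},\qquad\omega=J^2\sum_j\frac{\|f_j-\bar f_j\|_1+\eta_j}{d_j^2}.$$

**Lemma 2.** *(i) Pointwise, $u_\Theta\max_k|\hat T_k-T_k|\le8\max_{S\in\mathfrak S}|\hat u_S-u_S|$.*

*(ii) $\mathbb Et_j\le cm^{-1/4}$ and $\mathbb E\omega\le cb$. Also $|\bar f_j-\hat f_j|\le\eta_j(1+\hat f_j)$ and $J^2\sum_je_j/d_j^2\le2\omega$. If $\omega\le1/2$, then $\hat d_j\ge d_j/2$.*

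*(iii) $\hat p_j-p_j\le t_j+(\tilde p_j-p_j)_+$ and $p_j-\hat p_j\le\min(p_j-\tilde p_j,\ t_j+p_j\min\bar f_j)$.*

*Proof.* (i) Call the maximum on the right $D$. The claim is trivial if $D\ge u_\Theta/2$. Otherwise each $\hat u_{\mathcal S_k}/\hat u_\Theta$ is within $4D/u_\Theta$ of $1-T_k$. Then $\nu\le4D/u_\Theta$ in Step 3, and the claim follows.

(ii) Summing the variances over the bins gives $\mathbb Et_j^2\le B^2/n$. The remaining claims follow from
$$\bar f_j-\hat f_j=(\hat p_j/p_j-1)(\hat f_j-1)+(h_j-\hat h_j)/p_j\tag{7}$$
and $\hat d_j\ge d_j-e_j/2$.

(iii) Use $1-\min h_j=p_j(1-\min\bar f_j)$ and the definition of $\hat p_j$. ∎

### A.3. The information density

Let $a_j$ attain $C_j$. Put $r_j=1-a_j+a_jf_j$, $r=\prod_jr_j$ and $Z_j=\log\{f_j(X_j)^{\theta_j}/r_j(X_j)\}$.

**Lemma 3.** *Suppose that $\kappa\le d_j\le1-\kappa$. Then $C_j\ge\kappa^2/2$, and $a_j\in[a_0,1-a_0]$ for some $a_0(\kappa)>0$. Given either value of $\theta_j$, the variable $Z_j$ has mean $C_j$ and third absolute moment bounded in terms of $\kappa$. If $\theta_j\sim\mathrm{Bernoulli}(a_j)$, then $\operatorname{var}Z_j\ge a_0\kappa^5/4$.*

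*Proof.* Pinsker's inequality at input probability $1/2$ gives $C_j\ge d_j^2/2$. Since $C_j$ is at most the entropy of $\mathrm{Bernoulli}(a_j)$, this gives $a_0$.

The derivative of the mutual information at $a_j$ is $\mathbb E_{j1}Z_j-\mathbb E_{j0}Z_j$. It vanishes, so both conditional means equal $C_j$. The moment bound follows from $Z_j\le\log(1/a_0)$ and $\mathbb E(e^{-Z_j}\mid\theta_j)\le1$.

Finally, $\mathbb P(Z_j\le0)\ge a_0\int\min(1,f_j)\ge a_0\kappa$. Together with $C_j\ge\kappa^2/2$, this gives the variance bound. ∎

### A.4. Soft covering

**Lemma 4.** *Let $r$ be a density, $L>0$ and $\xi=\max_\theta\int(\hat f_\theta-Lr)_+$. Every probability vector $\pi$ is within $2\xi+(2L/M)^{1/2}$ of $\Pi_M$ in the seminorm $\|\cdot\|$.*

*Proof.* Take the empirical measure of $M$ independent draws from $\pi$. Replacing $\hat f_\theta$ by $g_\theta=\min(\hat f_\theta,Lr)$ changes its distance from $\pi$ by at most $2\xi$. At each $x$, the variances of the truncated averages, summed over $S\in\mathfrak S$, are at most
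$$\frac2M\sum_\theta\pi(\theta)g_\theta(x)^2\le\frac{2L}M\,r(x)\sum_\theta\pi(\theta)\hat f_\theta(x).$$
Take square roots and integrate using Cauchy–Schwarz. The expected truncated distance is at most $(2L/M)^{1/2}$, so some realization satisfies the bound. ∎

### A.5. Test functions for patterns

**Lemma 5.** *Suppose that all members of $\mathfrak S$ are patterns and all $\hat d_j\ge\kappa/2$. For $\tau\in(0,1)$, put*
$$D=\lceil\sqrt J\log_2(2/\tau)\rceil,\qquad A=\lceil(3e^{1+2/\kappa})^D\rceil .$$
*For every $\nu$ there is a step function $H$ with $|H|\le1$ and $\max_\theta|A\int H\hat f_\theta-F_\nu(\theta)|\le\tau$.*

*Proof.* Let $\mathsf T_D$ be the Chebyshev polynomial of degree $D$, and put $P(y)=\mathsf T_D(e^{1/J}y)/\mathsf T_D(e^{1/J})$. Since
$$\mathsf T_D(e^{1/J})\ge\tfrac12(1+J^{-1/2})^D\ge1/\tau,$$
it follows that $P(1)=1$ and $|P|\le\tau$ on $[0,e^{-1/J}]$. By the Chebyshev recursion, the absolute coefficients of $P$ sum to at most $(3e)^D$.

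Let $k_S(\theta)$ count the prescriptions of pattern $S$ that $\theta$ violates. Then $P(e^{-k_S(\theta)/J})$ is within $\tau$ of $I(\theta\in S)$. For $0\le l\le D$, the function $e^{-lk_S(\theta)/J}$ is a product of affine functions of the $\theta_j$, with intercepts in $[0,1]$ and slopes at most $D/J$ in absolute value. Hence
$$P(e^{-k_S(\theta)/J})=\sum_{Q\subset\{1,\dots,J\}}c_{S,Q}\prod_{j\in Q}\theta_j,\qquad|c_{S,Q}|\le(3e)^D(D/J)^{|Q|}.$$

Let $E_j=\{\hat f_j>1\}$ and $\phi_j=(I_{E_j}-|E_j|)/\hat d_j$. Then $\int\phi_j\hat f_j^{\theta_j}=\theta_j$ and $|\phi_j|\le2/\kappa$. With $S(x)$ and $\iota(x)$ from the definition of $F_\nu$, put $c_Q(x)=\iota(x)c_{S(x),Q}$ and
$$H_Q(y)=\prod_{j\in Q}\phi_j(y_j)\int c_Q(x_Q,y_{Q^c})\prod_{j\in Q}\hat f_j(x_j)\,dx_Q .$$
If $\theta_j=0$ for some $j\in Q$, then $\int H_Q\hat f_\theta=0$. Otherwise $\int H_Q\hat f_\theta=\int c_Q\hat f_\theta$. Thus $\sum_Q\int H_Q\hat f_\theta$ is within $\tau$ of $F_\nu(\theta)$. Moreover,
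$$\sum_Q\|H_Q\|_\infty\le(3e)^D\Big(1+\frac{2D}{\kappa J}\Big)^J\le A .$$
Take $H=A^{-1}\sum_QH_Q$. ∎
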